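# Permutations Between Regular Languages Can Be Chosen Semilinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of permutations rearranges the letters of a word in a way that depends only on its length. We prove that if some family, computable or not, maps one regular language onto another, then so does a family definable in Presburger arithmetic. Moreover, it is decidable whether such a family exists. Both statements extend to even linear languages and related classes used in grammatical inference, but not to linear languages. With "into" in place of "onto", the problem is undecidable. Our proof determines, for every regular language, all orders in which its words can be read with bounded memory.

**Keywords:** Formal languages, permutation families, Presburger arithmetic, code equivalence, grammatical inference.

## 1 Introduction

In this paper, we will study when two languages differ only in the order in which their positions are read. Fernau and Sempere [11] fix a family $\Psi=(\psi_n\mid n\ge1)$ of permutations, one for each word length, and transfer learning algorithms from a class $\mathcal L$ of regular languages to the class $\Psi(\mathcal L)$. The even linear languages arise in this way. In their method, $\Psi$ is given in advance and is assumed to be computable in polynomial time.

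Here, we ask the converse question: *given regular languages $L$ and $K$, is there any family with $\Psi(L)=K$, and how complicated does it have to be?* There are uncountably many candidates, and the permutations for different lengths need not be related. We will show the following.

- The lengths at which $L$ can be permuted onto $K$ form an effectively ultimately periodic set. A single Presburger formula, computable from $L$ and $K$, describes suitable permutations for all these lengths (Theorem 16).
- Every regular language has a universal reading order. Up to symmetries of the language, the orders needing only bounded memory are exactly those with bounded crossing number relative to it (Theorem 14).
- Finite transducers, even two-way ones, cannot replace Presburger formulas (Example 3). The first result fails if $K$ is linear (Theorem 19), and the existence of a family with $\Psi(L)\subseteq K$ is undecidable (Theorem 21).

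To our knowledge, the question has not been considered before. For a single length, it is the permutation equivalence problem for codes, see [14]. The closest results for all lengths at once allow more general bijections. Béal, Lombardy and Sakarovitch [5] show that regular languages with equally many words of each length are related by a letter-to-letter rational bijection. Commutative equivalence [10] allows a different permutation for each word. A related isomorphism question for graph-valued transductions is raised in [8].

Bounded communication under *every* partition of the positions is known to be tied to commutativity [18,19], and the memory needed for the *worst* reading order is studied in [2]. Theorem 14 says which individual orders are good, for an arbitrary regular language. Our use of sets of small rank is in the spirit of Bojańczyk and Ohlmann [7].

## 2 Formal Language Notions

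Notations: $[n]=\{1,\dots,n\}$, and all intervals consist of integers. A word $w\in\Sigma^n$ is a map $[n]\to\Sigma$. For $X\subseteq\mathbb Z$, $w|X$ is the word formed by the letters of $w$ at the positions in $X\cap[n]$, read from left to right. We put $L_n=L\cap\Sigma^n$. A set *separates* a pair if it contains exactly one of its members. REG is the class of regular languages.

**Definition 1.** *For a permutation $\psi$ of $[n]$ and $w\in\Sigma^n$, let $\psi(w)=w\circ\psi$. A family $\Psi=(\psi_n\mid n\ge1)$ acts by $\Psi(w)=\psi_{|w|}(w)$ and fixes the empty word. Both notations extend to sets of words. We put*
$$N(L,K)=\{\,n\ge0\mid \psi(L_n)=K_n\text{ for some permutation }\psi\text{ of }[n]\,\}.$$
*The family $\Psi$ is* semilinear *if $\{(n,x,\psi_n(x))\mid x\in[n]\}$ is definable in Presburger arithmetic.*

Semilinear families are closed under inversion and composition. They are uniformly polynomial-time computable in the sense of [11], even for binary input: eliminate the quantifiers from a formula for $\psi_n(x)\le y$ and use binary search.

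*Example 2.* A word of $a^*ba^*ba^*$ encodes a pair of positions, so a set of such words of length $n$ is a graph on $[n]$. Let $L$ and $K$ contain the words whose two letters $b$ have cyclic distance 1 and 2, respectively. For $n\ge5$, we have $n\in N(L,K)$ iff $n$ is odd.

*Example 3.* For $d\in\{2,3\}$, let $C^{(d)}$ be the regular language of all $w\in\{a,b\}^*$ of length divisible by 6 with
$$(w|(1+d\mathbb Z))\cdots(w|(d+d\mathbb Z))\in a^*b^*.$$
For $n=6m$, the sets of $a$-positions of the words in $C^{(d)}_n$ are the initial segments of a linear order on $[n]$. Hence exactly one permutation $\psi_n$ maps $C^{(2)}_n$ onto $C^{(3)}_n$. It satisfies $\psi_n(n-2)=4m-1$ and $\psi_n(3m-1)=n-1$.

On these lengths, the preimage of $a^*ba^2$ under $\Psi$ is $\{a^{4m-2}ba^{2m+1}\mid m\ge1\}$, and the preimage of $a^*ba$ under $\Psi^{-1}$ is $\{a^{3m-2}ba^{3m+1}\mid m\ge1\}$. Neither is regular. So neither $\Psi$ nor $\Psi^{-1}$ is computed by a two-way finite transducer.

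We will use four known facts, all of which are effective.

- **(F1)** A language is regular iff it is definable in monadic second-order logic (MSO), see [17]. MSO can quantify over further words of the same length, compare them lexicographically, and express congruences on positions and transitive closures.
- **(F2)** The set of Parikh vectors of a regular language is Presburger definable. Presburger definable subsets of $\mathbb N$ are ultimately periodic [13,16].
- **(F3)** For every regular language $Z$, there are nonempty words $y_1,\dots,y_m$ such that $Z\cap y_1^*\cdots y_m^*$ has the same Parikh vectors as $Z$, see [12].
- **(F4)** It is decidable whether a regular language is *slender*, i.e., has a bounded number of words of each length, see [15].

## 3 Free Sets of Positions in Regular Languages

We first need an invariant that does not refer to the order of the positions.

**Definition 4.** *Let $C\subseteq\Sigma^n$ and $X\subseteq[n]$. The matrix $M_C(X)$ has rows indexed by $\Sigma^{|X|}$ and columns indexed by $\Sigma^{n-|X|}$. Its entry at $(w|X,\;w|([n]\setminus X))$ is 1 if $w\in C$ and 0 otherwise. Its rank over the two-element field is denoted by $\operatorname{rk}_C(X)$.*

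A matrix of rank $k$ has between $k$ and $2^k$ distinct rows. Complementary sets have equal rank, and
$$\operatorname{rk}_{\psi(C)}(X)=\operatorname{rk}_C(\psi(X)).\tag{1}$$
The next inequality is due to Cadney, Huber, Linden and Winter [9, Theorem 1], who work over $\mathbb C$. We include a proof valid over any field.

**Lemma 5.** *The ranks of $X\cap Y$, $X\cup Y$ and $X\setminus Y$ are at most $\operatorname{rk}_C(X)\operatorname{rk}_C(Y)$.*

*Proof.* Rearrange each column of $M_C(X)$ as a matrix, with rows indexed by the letters on $X\cap Y$ and columns by the letters on $X\setminus Y$. These matrices are submatrices of $M_C(Y)$, so they have rank at most $\operatorname{rk}_C(Y)$. All of them are linear combinations of $\operatorname{rk}_C(X)$ fixed ones among them. Every column of $M_C(X\cap Y)$ is a column of one of these matrices. This proves the claim for $X\cap Y$. The others follow by complementation. □

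From now on, let $L\subseteq\Sigma^*$ be regular and recognized by a morphism $h:\Sigma^*\to S$ into a finite monoid. Some power of $h(\Sigma)$ is idempotent, so we can fix $p\ge1$ with $h(\Sigma^p)=h(\Sigma^{2p})$, cf. [17]. We write $\operatorname{rk}_n$ for $\operatorname{rk}_{L_n}$ and identify subsets of $[n]$ with their characteristic words in $\{0,1\}^n$. A *respacing* is a finite sequence of replacements of a factor $0^p$ by $0^{2p}$, or conversely.

**Lemma 6.**
1. *Every interval has rank at most $|S|$.*
2. *For every $k$, the characteristic words of rank at most $k$ form an effectively regular language.*
3. *Respacing does not change the set of columns of the matrix. In particular, it changes neither the rank nor which rows are equal.*

*Proof.* 1. The row indexed by $u$ depends only on $h(u)$.

2. The rank is at most $k$ iff every list of $k+1$ rows has a nonempty sublist with sum zero. This is an MSO condition.

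3. A column depends on the word filling the replaced factor only through its image under $h$, and $h(\Sigma^p)=h(\Sigma^{2p})$. □

Fix a residue modulo $p$ and call the lengths with this residue *admissible*. The following notions depend on this choice.

**Definition 7.** *For finite $F\subseteq\mathbb Z$, let $\rho(F)=\operatorname{rk}_n(F+t)$, where $t\in p\mathbb Z$ and the admissible length $n\ge2p$ are chosen with $F+t\subseteq(p,n-p]$. A periodic set $X\subseteq\mathbb Z$ is* free *if $\rho(X\cap I)$ is bounded over all finite intervals $I$. It is* sparse *if it misses some $p$ consecutive integers.*

By Lemma 6(3), $\rho(F)$ does not depend on $t$ and $n$. Hence $\rho(F+p)=\rho(F)$, and Lemmas 5 and 6(1) hold for $\rho$.

**Lemma 8.** *Let $X$ be periodic.*
1. *The free sets form a Boolean algebra which is invariant under translation by $p$.*
2. *If $\rho(X\cap I)$ is bounded along some sequence of intervals $I$ of unbounded length, then $X$ is free.*
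3. *$X$ is free iff $\operatorname{rk}_n(X\cap[n])$ is bounded over the admissible $n$.*
4. *Let $u'$ be a respacing of $u\in\{0,1\}^+$. Let $X$ and $X'$ have the characteristic sequences $\cdots uu\cdots$ and $\cdots u'u'\cdots$, with a copy of $u$, respectively $u'$, starting at the same integer. If $X$ is free, then so is $X'$.*

*Proof.* Item 1 follows from the properties of $\rho$ just noted.

For item 2, let $k$ be the bound and $d$ a period of $X$. Any finite interval $J$ can be translated by a multiple of $dp$ into an interval of the sequence. Thus $\rho(X\cap J)\le k|S|$.

For item 3, note that $X\cap(p,n-p]$ is the intersection of $X\cap[n]$ with an interval, while $X\cap[n]$ is the union of $X\cap(p,n-p]$ and at most $2p$ singletons. Now apply Lemma 5 and item 2.

For item 4, the finite sets described by $u^e$ and $(u')^e$, starting at the given integer, have the same value of $\rho$ for every $e$. Apply item 2. □

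Put $q=(2p^2)!$. The free sets with period $q$ form a finite Boolean algebra. Its minimal nonempty members $A_1,\dots,A_s$ partition $\mathbb Z$, and $s\le q$. We call them the *atoms* of $L$.

**Theorem 9.** *The atoms are computable. An atom which is not sparse has no nonempty proper free subset, of any period.*

*Proof.* Let $X$ have period $q$. Consider the words $w$ of admissible length $n$ which carry a fixed letter outside $X$ and for which $w|X$ is the lexicographically least index of its row in $M_{L_n}(X\cap[n])$. By (F1), they form a regular language. It has one word of length $n$ for each distinct row. By Lemma 8(3), it is slender iff $X$ is free. So (F4) yields the atoms. (Slenderness is used for a similar purpose in [15].)

Now let the atom $A$ have a nonempty proper free subset. For some multiple $q'$ of $q$, there is then a minimal nonempty free set $B$ of period $q'$ with $B\subsetneq A$. Let $d$ be the least positive multiple of $p$ with $B+d=B$.

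Translation by $p$ permutes the minimal nonempty free sets of period $q'$. If $x,y\in B$ and $p\mid y-x$, then $B+(y-x)$ meets $B$, hence equals $B$, and so $d\mid y-x$. Therefore one period of $B$, starting at some $x\in B$, reads
$$u=10^{g_1}\cdots10^{g_e}\qquad\text{with }e\le p.$$
Replace each $g_i\ge2p$ by the number in $[p,2p)$ congruent to it modulo $p$. The resulting word has length at most $2p^2$. By Lemma 8(4), it describes a free set $B'$ which contains $x$ and has period $q$. Hence $B\subsetneq A\subseteq B'$. So some $g_i$ was actually replaced. It follows that $B'$ is sparse, and so is $A$. □

*Example 10.* For $L=\{aa,bb\}^*$ and even lengths, a set separating exactly $e$ of the pairs $\{2i-1,2i\}$ has rank $2^e$. The atoms are the sparse sets $\{2i-1,2i\}+q\mathbb Z$. For $C^{(d)}$ and lengths divisible by 6, bounded rank means boundedly many alternations along the order from Example 3. The atoms are the residue classes modulo $d$, and none is sparse.

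## 4 A Universal Permutation Family for Each Regular Language

Let $k_0\ge1$ bound $\operatorname{rk}_n(A\cap[n])$ for all atoms $A$ and admissible $n$. It can be found by testing successive values with Lemma 6(2). For every interval $I\subseteq[n]$,
$$\operatorname{rk}_n(A\cap I)\le k_0|S|.\tag{2}$$
Put $\kappa=2^{k_0|S|}$ and $\mu=(3\kappa+2)|\Sigma|^q$.

For each sparse atom $A$, fix $t_A$ with $A\cap(t_A,t_A+p]=\emptyset$. The *blocks* of $A$ are the sets $A\cap(t_A+jq,\,t_A+(j+1)q]$ for $j\in\mathbb Z$. They are translates of each other. Given an admissible length $n$, a block is *inner* if it lies in $(p,n-p]$. It is *movable* if $A$ has at least $\mu$ inner blocks on each side of it.

The next lemma is a local version of the link between bounded communication and commutativity found in [18,19] and [7, Lemma 4.2].

**Lemma 11.** *Let $n$ be admissible. If $\pi$ permutes the movable blocks of a sparse atom $A$ by translations and fixes all other positions, then $\pi(L_n)=L_n$.*

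*Proof.* We may assume that movable blocks exist. Let $\Delta$ be the set of possible contents of a block, so $|\Delta|\le|\Sigma|^q$. The inner blocks of $A$ in a word $w\in\Sigma^n$ spell a word over $\Delta$.

For $u,v\in\Delta^\ell$, write $u\equiv v$ if $u$ and $v$ index equal rows of $M_{L_n}(X)$, where $X$ is a union of $\ell$ inner blocks of $A$. Any two such unions are respacings of each other, so the choice of $X$ is irrelevant. Hence *any scattered occurrence of $u$ in the inner blocks may be overwritten by $v$ without affecting membership in $L$.* Choosing consecutive blocks, we see from (2) that $\equiv$ has at most $\kappa$ classes on $\Delta^\ell$. This gives two rewriting rules.

- **(R1)** Let $c\ne d$. Two of the words $c^id^{\kappa-i}$, $0\le i\le\kappa$, are equivalent. So, if $\kappa$ occurrences of $c$ precede $\kappa$ occurrences of $d$, then some nonempty set of the latter can be changed into $c$.
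- **(R2)** For any letters $a,c$, we have $c^iac^{\kappa-i}\equiv c^jac^{\kappa-j}$ for some $i<j$. So an occurrence of $a$ and an occurrence of $c$ can be exchanged if $c$ occurs at least $\kappa$ times before both, $\kappa$ times between them and $\kappa$ times after both.

It suffices to exchange two neighbouring movable blocks. Thus we must connect $PabQ$ and $PbaQ$ by rewriting, where $a,b\in\Delta$ and $|P|,|Q|\ge\mu$.

Some letter $c$ occurs at least $\kappa$ times in $P$, and some letter $d$ occurs at least $3\kappa+2$ times in $Q$. If $c\ne d$, apply (R1) to occurrences of $c$ in $P$ and of $d$ in $Q$, until fewer than $\kappa$ letters $d$ remain in $Q$. In either case we reach $PabQ'$ and $PbaQ'$, with the same word $Q'$, in which $c$ occurs at least $2\kappa+2$ times.

Let $z$ and $z'$ be the positions of the $(\kappa+1)$st and $(\kappa+2)$nd $c$ in $Q'$. By (R2), exchange the displayed $a$ with the letter at $z$, and then the displayed $b$ with the letter at $z'$. Both words turn into the same word. □

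The remaining structure is rigid. A *link* is a pair of consecutive elements of an atom which, if the atom is sparse, lie in the same block.

**Lemma 12.** *For every $k$, one can compute $g(k)$ such that, for admissible $n$, every $X\subseteq[n]$ with $\operatorname{rk}_n(X)\le k$ separates at most $g(k)$ links contained in $[n]$.*

*Proof.* Take a deterministic automaton for the language in Lemma 6(2), with $m$ states, and put $g(k)=2qm$. Suppose that $X$ separates more links.

Distinct links have distinct left ends, and the ends of a link are at distance at most $q$. So we can choose separated links with left ends $x_0,\dots,x_m$ such that $x_{i+1}\ge x_i+2q$. Let $t_i$ be the largest multiple of $q$ smaller than $x_i$. For some $i<j$, the automaton is in the same state after $t_i$ and after $t_j$ letters of $X$. The link starting at $x_i$ lies in $(t_i,t_j]$.

Write $X=\alpha\beta\gamma$, where $\beta$ occupies $(t_i,t_j]$. All words $\alpha\beta^e\gamma$ have admissible length and rank at most $k$. Let $Y$ be the set of period $|\beta|$ which agrees with $X$ on $(t_i,t_j]$. For large $e$,
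$$\rho\bigl(Y\cap(t_i+p,\;t_i+e|\beta|-p]\bigr)\le k|S|.$$
So $Y$ is free by Lemma 8(2), and it separates a link of some atom $A$.

If $A$ is not sparse, then $Y\cap A$ contradicts Theorem 9. Otherwise, let $B$ be the block containing the link, and put $F=Y\cap B$. Then $\emptyset\ne F\subsetneq B$. By Lemma 8(4), widening the gaps between the blocks of $A=B+q\mathbb Z$ shows that $B+|\beta|\mathbb Z$ is free. Its intersection with $Y$, namely $F+|\beta|\mathbb Z$, is free as well. Narrowing the gaps again shows that $F+q\mathbb Z$ is free. This contradicts the minimality of $A$. □

We now carry out these constructions for every residue modulo $p$.

**Definition 13.** *The* sorting family *$\Theta=(\theta_n)$ of $L$ is given by*
$$\Theta(w)=(w|A_1)\cdots(w|A_s),$$
*where the atoms belong to the residue of $|w|$. Thus $\theta_n(1),\dots,\theta_n(n)$ lists $A_1\cap[n]$ in increasing order, then $A_2\cap[n]$, and so on.*

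*The* crossing number *of a permutation $\phi$ of $[n]$ is the maximum, over $t\le n$, of the number of pairs $\{j,j+1\}\subseteq[n]$ separated by $\phi([t])$.*

*A language $K$ has* bounded width *if $\operatorname{rk}_{K_n}([t])$ is bounded over all $t\le n$.*

The family $\Theta$ is semilinear, because $|A_i\cap[x]|$ is a Presburger definable function of $x$. Bounded width means that the sets $K_n$ have decision diagrams of bounded width which read from left to right. For a regular language, the number of states of a deterministic automaton is such a bound.

**Theorem 14.**
1. *For every $k$, one can compute $c$ with the following property. If $D=\psi(L_n)$ and $\operatorname{rk}_D([t])\le k$ for all $t\le n$, then $D=\phi(\theta_n(L_n))$ for some $\phi$ of crossing number at most $c$.*
2. *For an arbitrary family $\Psi$, the language $\Psi(L)$ has bounded width iff $\Psi(L)=\Phi(\Theta(L))$ for a family $\Phi$ of bounded crossing number.*

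*Proof.* It suffices to treat one residue modulo $p$.

1. If $\pi(L_n)=L_n$, then $\pi\circ\psi$ also maps $L_n$ onto $D$. By Lemma 11, we may therefore assume that, within each sparse atom, $\psi^{-1}(\min B)$ increases as $B$ runs through the movable blocks from left to right.

Put $\phi=\theta_n^{-1}\circ\psi$, so that $D=\phi(\theta_n(L_n))$. Fix $t$ and let $X=\psi([t])$. By (1), $\operatorname{rk}_n(X)\le k$. We count the pairs $\{\theta_n(j),\theta_n(j+1)\}$ separated by $X$.

Fewer than $q$ of them join different atoms, and at most $g(k)$ are links. Every other one has the form $\{\max B,\min B'\}$ for consecutive blocks $B,B'$ of a sparse atom. There are three cases.

- *One of $B,B'$ is not movable.* In each atom, at most $2\mu+2$ such blocks meet $[n]$. This gives at most $q(4\mu+4)$ pairs.
- *$X$ separates a link in $B$.* This gives at most $g(k)$ pairs.
- *Neither holds.* Then $X$ separates $\min B$ from $\min B'$. By our assumption on $\psi$, this happens at most once per atom.

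So $c=2g(k)+q(4\mu+6)$ is sufficient.

2. One direction follows from item 1. Conversely, let $\phi$ have crossing number at most $c$. Then $\phi([t])$ is a union of at most $c+1$ intervals. Hence $\theta_n(\phi([t]))$ is a union of at most $q(c+1)$ sets of the form $A\cap I$. Its rank is bounded by (2) and Lemma 5, and (1) gives the claim. □

## 5 Assembling the Semilinear Family

The language $\Theta(L)$ need not be regular, since a finite automaton cannot find the borders between the atoms. The next lemma shows that this is the only obstacle.

**Lemma 15.** *Fix a residue $r$ modulo $q$, and let $A_1,\dots,A_s$ be the corresponding atoms. One can compute a finite set $J$ and regular languages $R_{i,j}$ such that, whenever $|w|\equiv r\pmod q$,*
$$w\in L\iff\exists j\in J\ \ \forall i\in[s]:\ w|A_i\in R_{i,j}.$$

*Proof.* Number the distinct rows of $M_{L_n}(A_i\cap[n])$ in the lexicographic order of their least indices. For $w$ of length $n\equiv r\pmod q$, let $\nu_i(w)$ be the number of the row indexed by $w|A_i$. Put $J=[2^{k_0}]^s$. For $j\in J$, the language
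$$L^{(j)}=\{w\in L\mid |w|\equiv r\ (\mathrm{mod}\ q),\ (\nu_1(w),\dots,\nu_s(w))=j\}$$
is regular by (F1). So is $R_{i,j}=\{\,w|A_i : w\in L^{(j)}\}$, its image under a sequential machine. The implication from left to right is clear.

Conversely, let $w|A_i=w_i|A_i$ with $w_i\in L^{(j)}$ for all $i$. Since $A_i$ is nonempty and has period $q$, we have $|w_i|=|w|$. Hence $\nu_i(w)=\nu_i(w_i)=\nu_i(w_1)$ for all $i$. Now overwrite $w_1$ by $w$, one atom at a time. Each step replaces a row index by an index of an equal row. Therefore $w\in L$. □

We can now prove the main result. The encoding in its proof is a form of the classical crossing sequences, and it is related to the insertion encoding of [1].

**Theorem 16.** *Given regular languages $L,K\subseteq\Sigma^*$, one can compute Presburger formulas for $N(L,K)$ and for a family $\Psi$ such that*
$$\Psi(L_n)=K_n\quad\text{for all }n\in N(L,K).$$
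*In particular, $N(L,K)$ is ultimately periodic. It is decidable whether some family maps $L$ onto $K$, and if one does, then a semilinear one does.*

*Proof.* Length 0 is trivial, and we may treat each residue $r$ modulo $q$ separately. Let $c$ be given by Theorem 14(1), where $k$ is the number of states of a deterministic automaton for $K$.

*Encoding permutations by words.* A letter of the alphabet $\Gamma$ consists of

- a *label* in $[s]$,
- optionally, an *entry colour* in $[2c]$, and
- optionally, an *exit colour* in $[2c]$ together with a direction, left or right.

A word $z\in\Gamma^n$ defines a directed graph on $[n]$. From a position with an exit colour, an arc leads to the nearest other position in the given direction which has that entry colour, if there is one. Let $Z$ consist of the nonempty words $z$ such that:

(i) the graph of $z$ is a directed path through all positions;

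(ii) for every $v\in\Sigma^{|z|}$, we have $v\in K$ iff there is $j\in J$ such that, for each $i$, the letters of $v$ at the positions labelled $i$, read along the path, form a word of $R_{i,j}$.

Both conditions are expressible in MSO, since runs of automata along the path can be guessed as labellings. So $Z$ is effectively regular.

Call $z\in\Gamma^n$ *balanced* if $n\equiv r\pmod q$ and each label $i$ occurs $|A_i\cap[n]|$ times. This is a Presburger condition on the Parikh vector of $z$. A balanced word satisfying (i) defines a permutation $\psi_z$, which sends the $\ell$th position labelled $i$ along the path to the $\ell$th element of $A_i\cap[n]$. For $v=w\circ\psi_z$, the words read in (ii) are exactly the words $w|A_i$. By Lemma 15, condition (ii) then says that $\psi_z(L_n)=K_n$.

*Every length in $N(L,K)$ has an encoding.* Let $n\in N(L,K)$ be positive with residue $r$. Take $\phi$ from Theorem 14(1) for $D=K_n$, and consider the path
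$$\phi^{-1}(1)\to\phi^{-1}(2)\to\dots\to\phi^{-1}(n).$$
Each set $[t]$ separates at most $c$ of its arcs. If the closed interval spanned by an arc contains $t$, then the arc is separated by $[t-1]$ or by $[t]$. So every position lies in at most $2c$ of these intervals. Processing them in the order of their left ends, we can colour the arcs with $2c$ colours so that arcs of equal colour span disjoint intervals.

Record the colour and direction of each arc at its tail, and its colour at its head. Label $x$ by the index of the atom containing $\theta_n(\phi(x))$. The resulting word $z$ is balanced, its graph is the given path, and $\psi_z=\theta_n\circ\phi$. Hence $z\in Z$. Thus a positive $n$ of residue $r$ lies in $N(L,K)$ iff $Z$ contains a balanced word of length $n$.

*Choosing the encodings uniformly.* Take $y_1,\dots,y_m$ from (F3), and put $z(\mathbf e)=y_1^{e_1}\cdots y_m^{e_m}$ for $\mathbf e\in\mathbb N^m$. If $Z$ contains a balanced word of length $n$, then it contains one of this form.

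Let $E_i(\mathbf e,x,\ell)$ state that $z(\mathbf e)\in Z$ and that $x$ is the $\ell$th position labelled $i$ along its path. This relation is Presburger definable. To see this, annotate $z(\mathbf e)$ with three kinds of marks:

- a mark $j$ on the first letter of each copy of $y_j$;
- a mark on each of the positions $1,\dots,x$;
- a mark on each position labelled $i$ which the path visits up to and including $x$, where $x$ itself has label $i$.

The correctly annotated words of $Z$ form a regular language by (F1). Counting the marks gives $(\mathbf e,x,\ell)$, so (F2) applies.

In particular, "$z(\mathbf e)$ is a balanced word of $Z$ of length $n$" is a Presburger condition. Projecting onto $n$ defines the required part of $N(L,K)$. For each such $n$, take the lexicographically least $\mathbf e$ satisfying the condition, and define
$$\psi_n(x)=y\iff\bigvee_{i\in[s]}\exists\ell\,\bigl(E_i(\mathbf e,x,\ell)\wedge y\in A_i\wedge|A_i\cap[y]|=\ell\bigr).$$
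This is a Presburger definition of $\psi_{z(\mathbf e)}$. For $n\notin N(L,K)$, take the identity. □

Let SREG be the class of all languages $\Xi(R)$ with $\Xi$ semilinear and $R$ regular, each given by a formula and an automaton. It effectively contains the even linear languages, the classes obtained from uniformly described linear grammars with regular control sets, and the even one-sided linear parallel languages, all considered in [11]. In each case, the order in which a derivation writes the letters depends only on the length of the word and is Presburger definable, and reading in this order gives a regular language.

**Corollary 17.** *Theorem 16 holds for all $L,K\in\mathrm{SREG}$.*

*Proof.* If $L=\Xi(R)$ and $K=\Xi'(R')$, then $N(L,K)=N(R,R')$. Take $\Psi$ from Theorem 16 for $R$ and $R'$. The family $w\mapsto\Xi'(\Psi(\Xi^{-1}(w)))$ is semilinear and has the required property. □

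## 6 Further Consequences and Limits

### 6.1 Choosing a Permutation for Learning

The transfer theorems of [11] require an efficiently computable family and leave its choice to the user. Within SREG, this requirement excludes no language, and an optimal choice can be computed.

**Corollary 18.** *Let $K\in\mathrm{SREG}$ be a language over $\Sigma$.*
1. *If $\mathcal L\subseteq\mathrm{REG}$ and $K\in\Psi(\mathcal L)$ for an arbitrary family $\Psi$, then this also holds for a uniformly polynomial-time computable family.*
2. *Given $K$ and $k$, it is decidable whether $K=\Psi(L)$ for some family $\Psi$ and some language $L$ which is $k$-testable in the strict sense.*
3. *One can compute a semilinear family $\Psi$ for which $\Psi^{-1}(K)$ has a deterministic automaton with the fewest states possible over all families.*

*Proof.* Item 1 follows from Corollary 17. There are only finitely many $k$-testable languages over $\Sigma$, and only finitely many automata of each size. Apply Corollary 17 to each candidate, for item 3 in order of increasing size. This search ends because $K\in\mathrm{SREG}$. □

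The number of states in item 3 is the size parameter of Angluin's algorithm [3] when it is applied to permuted words, as in [11, Theorem 19].

### 6.2 Linear Languages

Corollary 17 covers the even linear languages, but it does not extend to all linear languages.

**Theorem 19.** *There are a regular language $L$ and a linear language $K\subseteq a^*ba^*ba^*$ such that $K=\Psi(L)$ for some family $\Psi$, but for no semilinear one.*

*Proof.* We use graphs as in Example 2, and only lengths $n=3m$ with $m$ odd. Let $L_n$ be the path $1,2,\dots,n$. For $v\ge1$ and $i\in[3]$, write $v_i=3(v-1)+i$. For each $v\in[m]$, the graph $K_n$ has the following edges:

- if $2v>m$: $\{v_1,v_2\}$ and $\{v_2,v_3\}$;
- otherwise: $\{v_1,(2v)_1\}$, $\{(2v)_3,v_2\}$, $\{v_2,(2v+1)_1\}$ and $\{(2v+1)_3,v_3\}$.

This is the tour around the binary tree on $[m]$ in which $v$ has the children $2v$ and $2v+1$. It is a path from position 1 to position 3 through all positions. Hence $K=\Psi(L)$ for some $\Psi$.

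Write the words as $a^iba^jba^l$. Apart from regular conditions, each of the first two kinds of edges is described by a lower bound on $i-l$. Each of the other four is described by a fixed value of $j-i$. So $K$ is a finite union of linear languages, and hence linear.

Let $f(m)$ be the size of the subtree rooted at 2. If $\psi_n(L_n)=K_n$, then $\psi_n$ is an isomorphism between the two paths, so
$$|\psi_n(2)-\psi_n(1)|=3f(m)+1.$$
If $\Psi$ were semilinear, then $f$ would be Presburger definable on the odd numbers. It would therefore be eventually affine on the residue classes of some modulus. But $f(m)=2^e-1$ whenever $3\cdot2^{e-1}-1\le m\le2^{e+1}-1$. These ranges become arbitrarily long, so every affine piece would be constant. This is impossible, as $f$ is unbounded. □

*Remark 20.* Decidability is lost as well. Every family fixes $\Sigma^*$, and it is undecidable whether a linear grammar generates $\Sigma^*$ [4].

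### 6.3 Inclusion

For regular languages, equivalence is usually decided by testing two inclusions. Up to permutations, this is not possible.

**Theorem 21.** *Given regular languages $L$ and $K$, it is undecidable whether $\Psi(L)\subseteq K$ for some family $\Psi$.*

*Proof.* We first show which conditions on $\psi_n$ an inclusion can express. Let $\alpha$ and $\beta$ be MSO formulas over $([n],<)$, each with $e\ge1$ free position variables. Encode $e$-tuples of positions by words over $\{0,1\}^e$. Let $L$ consist of the encodings of tuples satisfying $\beta$, and let $K$ be the complement of the set of encodings of tuples satisfying $\alpha$. Then $\psi(L_n)\subseteq K$ iff no tuple $\mathbf x$ satisfies $\alpha(\mathbf x)\wedge\beta(\psi(\mathbf x))$.

Using disjoint alphabets, we can impose finitely many such conditions at once. By passing to a normal form, we can therefore impose any condition $\forall\mathbf x\,\gamma$, where $\gamma$ is a Boolean combination of MSO properties of $\mathbf x$ and MSO properties of $\psi(\mathbf x)$.

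We reduce from the problem whether a nonempty finite set of Wang tiles can tile the plane, which is undecidable [6]. A *colour* consists of a tile and two bits $D,E$. Identify the colours with the residues modulo their number $b$. We impose conditions only for lengths $n=bm$.

Divide $[n]$ into $m$ consecutive *cells* of length $b$, and require that $\psi$ maps cells onto cells. Then $\psi$ induces a permutation $\sigma$ of the set $[m]$ of cells. It also colours each cell, by the residue of the image of its first position. Every combination of a permutation and a colouring arises in this way.

Write $x\rhd y$ if $D(x)$ holds and $\sigma(y)=\sigma(x)+1$. We impose the following conditions, all of the permitted form. Each conclusion is required only when the cells it names exist.

1. $E(1)$ and $1\rhd2$.
2. If $x\rhd y$, then $\neg E(y)$, and the tile of $y$ fits below that of $x$.
3. If $x\rhd y$ and $\neg E(x)$, then $x+1\rhd y+1$.
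4. If $x\rhd y$ and $E(x)$, then $E(y+1)$ and $x+1\rhd y+2$.
5. If $\neg E(x)$, then the tile of $x+1$ fits to the right of that of $x$.

Arrange the cells in left-aligned rows of lengths $1,2,3,\dots$, the last row possibly incomplete. We claim that $E$ marks exactly the ends of complete rows, and that $x\rhd y$ whenever $y$ is directly below $x$. Condition 1 starts an induction on the rows. Condition 3 propagates $\rhd$ along a row. Conditions 2 and 4 then determine $E$ on the next row and establish $\rhd$ for its first cell. This proves the claim, and by conditions 2 and 5 the $m$ cells are correctly tiled.

Conversely, take a correct tiling of the $m$ cells. Let $\sigma$ number the cells column by column, from top to bottom. Let $D$ mark the cells having a cell below them, and let $E$ mark the ends of complete rows. Then all five conditions hold.

So a suitable family exists iff arbitrarily large triangles can be tiled. By compactness, this holds iff the plane can be tiled. □

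## 7 Conclusions

We have shown that arbitrary families of permutations relate no more pairs of regular languages than semilinear families do. The reason is that the positions of a regular language split into finitely many periodic sets of two kinds, namely

1. sets which every order of bounded width must read with bounded crossing number, and
2. sets made of short blocks which, away from the ends of the word, can be permuted freely.

All our constructions are effective, but they are expensive, and we have not determined the complexity of the decision problem. It also remains open whether Corollary 18(2) holds when $k$ is not given. Theorem 16 only shows that the positive instances of that problem can be enumerated.
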